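# Failure Bounds for Greedy Multi-Agent Bandit Learning on Networks: A Proof of the Zollman Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share their observations gather evidence faster. If they act greedily, however, one run of bad luck seen by all of them can end exploration for good. Simulations by Zollman (2007) indicated that sparse networks are therefore more reliable than dense ones. To our knowledge this *Zollman effect* has never been proved, and its range of validity has been disputed. We prove it in the bandit model in which it was observed, and we determine its limits.

For every signal strength, a cycle of $N$ agents is exponentially less likely to fail than the complete network. For weak signals the complete network is the unique worst network, and the complete network, the wheel and the cycle fail with probabilities $\Theta(1/N)$, $(1+\sqrt2)^{-(1+o(1))\sqrt N}$ and $e^{-\Theta(N)}$. We find the failure exponent of every regular network up to logarithmic factors. Finally, we show that sparsity alone gives no protection. At fixed signal strength the least reliable networks fail with probability $e^{-\Theta(\sqrt{N\log N})}$, and this order is attained with only $(1+o(1))N$ edges.

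**Keywords:** Multi-Armed Bandits, Multi-Agent Systems, Social Learning, Greedy Exploration

## 1. Introduction

Many learning systems consist of agents who face the same decision problem and exchange observations over a network. When a designer controls the agents, exploration can be built into their algorithm, and communication reduces regret (Kolla et al., 2016; Lalitha and Goldsmith, 2020). Often there is no such designer. Customers, physicians and research groups tend to choose whatever currently looks best. Greedy behavior of this kind can abandon the best action permanently (Bala and Goyal, 1998; Banihashem et al., 2023), so the central quantity is the probability of such a failure.

For greedy agents the value of communication is unclear, since a link spreads misleading observations as well as informative ones. Zollman (2007) simulated the model of Bala and Goyal (1998) on small networks. He found that the cycle fails less often than the wheel, and the wheel less often than the complete network. He also found that reliability tends to fall as density grows. These findings became a standard argument for limiting communication in learning communities. Rosenstock et al. (2017) ran simulations over a wider range of parameters and saw the advantage fade for stronger signals and larger groups. This leaves two questions. Does the effect hold beyond a narrow range of parameters? Is density what governs it?

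Simulation cannot decide these questions, because the probabilities being compared soon become too small to measure. The available theory does not decide them either. Bala and Goyal (1998) show that failure is unlikely when many optimistic agents have pairwise disjoint neighborhoods. A network of degree $d$ may contain only about $N/d^2$ such agents, and a network of diameter two contains only one. Moreover, comparing networks requires accurate *lower* bounds on the failure probability. These are delicate, since an agent who has stopped exploring can be brought back by a neighbor.

We work in the model used in those simulations. There are two arms, one of which is known. The agents hold independent uniform priors about the other arm, update them on the outcomes seen in their neighborhood, and always play the arm with the higher posterior mean.

Our contributions are as follows. *(i)* We compute the exact failure exponent of the complete network and show that the cycle and the wheel improve on it for all parameter values. *(ii)* For weak signals, we show that the complete network is less reliable than every other network of the same size, and we prove Zollman's full ranking for large $N$. *(iii)* We give an asymptotically sharp bound in terms of the maximum degree, and bounds for all regular networks that match up to logarithmic factors in the exponent. *(iv)* We determine the order of the smallest failure exponent over all networks. It is attained by a network with asymptotically the same density as the cycle, which refutes the density principle in general.

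Related effects are known in other models. Lazer and Friedman (2007) observed a benefit of sparsity in simulations of collective search. Board and Meyer-ter-Vehn (2024) analyze forward-looking agents who wait for conclusive good news, where density lowers the incentive to experiment. Immorlica et al. (2018) obtain low regret from myopic agents by designing which histories each of them sees. Banihashem et al. (2023) bound the failure probability of myopic agents who all see the full history. None of these results ranks networks in the model studied here. Our construction in *(iv)* is related to the "royal family" of Bala and Goyal (1998), which relies on one-way observation, and to the small coalitions that control local majorities in Linial et al. (1993).

## 2. Background, model, and definitions

There are $N\ge2$ agents on the vertices of an undirected graph $G$. We write $\Gamma_i$ for the set consisting of agent $i$ and its neighbors. The complete network is $K_N$ and the cycle is $C_N$. The wheel $W_N$ consists of a cycle of $N-1$ *rim* agents and a *hub* adjacent to all of them.

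A *pull* of an arm consists of $n\ge1$ independent Bernoulli trials. The safe arm has the known success probability $1/2$. The risky arm is either *good*, with success probability $p=1/2+\epsilon$, or *bad*, with success probability $1-p$, where $0<\epsilon<1/2$. We define

$$
\delta=\log\frac{p}{1-p},\qquad b=n\delta,\qquad \eta=n\delta^2,\qquad \rho=(1-4\epsilon^2)^{n/2}=\cosh(\delta/2)^{-n}.
$$

A pull of the risky arm with $k$ successes has log-likelihood ratio $Z=\delta(2k-n)\in[-b,b]$. From now on "pull" refers to the risky arm, and we identify a pull with its value $Z$. We call $\eta$ the *signal strength*. As $\epsilon\to0$ with $n$ fixed, $\rho^{1/\eta}\to e^{-1/8}$.

The agents' prior probabilities that the arm is good are independent and uniform on $(0,1)$. Their prior log-odds $L_i$ therefore satisfy

$$
P(L_i>x)=f(x),\qquad f(x)=\frac1{1+e^{x}}.
$$

Agent $i$ is an *optimist* if $L_i>0$. Let $S_j(t)$ be the sum of the pulls of agent $j$ in the first $t$ rounds. As usual in this model, agents update on outcomes only and draw no inference from their neighbors' choices. The log-odds of agent $i$ after round $t$ are then

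$$
X_i(t)=L_i+\sum_{j\in\Gamma_i}S_j(t). \tag{1}
$$

Agent $i$ is *active* in round $t+1$ if $X_i(t)>0$. The network *fails* if at some time no agent is active, after which the risky arm is never pulled again.

Throughout, the arm is in fact good. We denote the failure probability given $L=x$ by $F(G\mid x)$, and we set $F(G)=E\,F(G\mid L)$. Since there may be no optimist at all, $F(G)\ge2^{-N}$.

If a connected network does not fail, some agent pulls infinitely often. By the law of large numbers, this agent and its neighbors are eventually always active, and by induction so is everyone. Thus $n\epsilon F(G)$ is the long-run expected regret per agent and round.

## 3. Greedy learning with shared observations

Algorithm 1 summarizes the dynamics. It has no exploration bonus, so exploration lasts only as long as someone remains optimistic.

> **Algorithm 1: Greedy learning on a network**
>
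> 1. Set $X_i\leftarrow L_i$ for every agent $i$.
> 2. **For** $t=1,2,\dots$:
> 3. $\quad$ Let $\mathcal A=\{j:X_j>0\}$. Agents outside $\mathcal A$ play the safe arm.
> 4. $\quad$ Every $j\in\mathcal A$ makes a pull $Z_j$ and shows it to its neighbors.
> 5. $\quad$ Every agent $i$ sets $X_i\leftarrow X_i+\sum_{j\in\Gamma_i\cap\mathcal A}Z_j$.

Our analysis uses two changes of measure, both developed in Appendix A.

For upper bounds on $F$, we choose weights $y_i\ge0$ and follow the weighted sum $\sum_iy_iX_i$, which is nonpositive at failure. A pull of agent $j$ enters this sum with *load* $\lambda_j=\sum_{i\in\Gamma_j}y_i$. If all loads are at most $1$, failure has probability at most $\exp(-\sum_iy_iL_i)$. Each pull with load $1/2$ contributes a further factor $\rho$. The choice of weights is thus a fractional packing problem.

For lower bounds, we bias selected pulls so that the agents' beliefs descend along a prescribed schedule, and we pay the relative entropy of the bias. A potential function then bounds the cost of silencing the few optimists that remain, including all reactivations.

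## 4. Failure bounds for the cycle, the wheel and the complete network

Our first result shows that the Zollman effect requires no restriction on the parameters.

**Theorem 1.** *Fix any $n\ge1$ and $\epsilon\in(0,1/2)$, and let $\kappa=(\pi/2-1)^{1/3}<0.83$. Then*

$$
\lim_{N\to\infty}F(K_N)^{1/N}=\frac{1+\rho}{2},
$$

*whereas for all $N\ge4$,*

$$
F(C_N)\le\Big(\frac{1+\kappa\rho}{2}\Big)^N,\qquad F(W_N)\le\frac\pi2\Big(\frac{1+\rho}{2}-f(4b)\rho(1-\rho)\Big)^{N-1}.
$$

*In particular, $F(C_N)/F(K_N)$ and $F(W_N)/F(K_N)$ tend to zero exponentially fast.*

**Proof sketch.** The complete network fails if the first-round evidence has a slightly negative total, and the cost of overcoming the priors is paid only once. On the cycle, the optimists can be partitioned into neighborhoods of size at most three, and each of these must overcome a prior of its own. The details are in Appendix B.

The fading of the effect in simulations therefore concerns the *difference* between the failure probabilities. Their ratio still grows exponentially with $N$.

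The effect is largest when the arms are hard to distinguish, and in that regime we can be more precise.

**Theorem 2.** *Fix $n$, and let $\varphi_N=(1-2^{1-N})/(N-1)$.*

1. *Every network satisfies $F(G)\le\varphi_N$, and $\lim_{\epsilon\to0}F(K_N)=\varphi_N$.*
2. *If $G\ne K_N$, then $\limsup_{\epsilon\to0}F(G)<\varphi_N$.*
3. *As $N\to\infty$, both $\liminf_{\epsilon\to0}F(W_N)$ and $\limsup_{\epsilon\to0}F(W_N)$ equal $(1+\sqrt2)^{-(1+o(1))\sqrt N}$.*

**Proof sketch.** Any network must discourage its most optimistic agent, and on the complete network this is also sufficient. On the wheel, the hub can discourage the whole rim, but it must do so before the rim produces much favorable evidence. When the hub's own evidence is $-x$, about $Nf(x)$ agents are active. Descending at speed $v$ then costs $v/2+Nf(x)/(8v)$ per unit of $x$ in the exponent. Minimizing over $v$ and integrating gives $\frac12\int_0^\infty\sqrt{Nf(x)}\,dx=\sqrt N\log(1+\sqrt2)$.

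Parts 1 and 2 hold for every $N$, including the small sizes used in simulations. Theorem 1 gives $F(C_N)\le0.915^N$ for all parameters. Hence, for every large $N$ and all sufficiently small $\epsilon$,

$$
F(C_N)<F(W_N)<F(K_N).
$$

This is Zollman's ranking. The three probabilities are exponential, stretched exponential and polynomial in $N$.

## 5. Connectivity and the least reliable networks

We now ask to what extent sparsity is responsible for the effect. The proofs for this section are in Appendix C.

### 5.1 Bounded degree model

A bound on the degrees protects a network at every signal strength.

**Theorem 3.** *Let $2\le D\le N$, and suppose that $|\Gamma_i|\le D$ for all $i$. Then $F(G)\le D^{-cN/D}$ for an absolute constant $c>0$. Moreover,*

$$
F(G)\le D^{-(1-o(1))N/D}\qquad\text{as }D\to\infty,
$$

*uniformly in $G$, $N$, $n$ and $\epsilon$.*

The constant $1$ is optimal. By Theorem 2, the failure probability of $N/D$ disjoint cliques of size $D$ tends to $\varphi_D^{N/D}$ as $\epsilon\to0$. The next theorem shows that for regular networks the degree and the signal strength determine the exponent up to logarithmic factors, however the links are arranged.

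**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $\eta\le1$ and $|\Gamma_i|=D\ge2$ for all $i$, then*

$$
cN\Big(\eta+\frac{\log D}{D}\Big)\le\log\frac1{F(G)}\le CN\Big(\eta+\frac{\log^3N}{D}\Big).
$$

**Proof sketch.** The main task is to exhibit a likely way to fail. If beliefs fall unevenly, a large independent set of agents may stay active, and each of them must then be discouraged separately. We prevent this by lowering all beliefs together. At each level, the negative evidence comes from the agents whose priors lie safely above that level. These agents form a random set, so every neighborhood contains nearly the same number of them.

Thus, up to logarithmic factors, the exponent is inversely proportional to the density $D/N$ until the degree reaches $1/\eta$. Beyond that point its order no longer changes.

### 5.2 Unrestricted degree model

Without regularity, low density gives no such protection. We fix the signal strength and let $N$ grow.

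**Theorem 5.** *Fix $n$ and $\epsilon$. There are constants $c,C>0$ such that the following hold for all large $N$.*

1. *Every network on $N$ agents satisfies $F(G)\le e^{-c\sqrt{N\log N}}$.*
2. *Some connected network with $N+O(N/\log N)$ edges satisfies $F(G)\ge e^{-C\sqrt{N\log N}}$.*

**Proof sketch.** An agent of high degree sees much favorable evidence in the first round, and if there is no such agent then Theorem 3 applies. The extremal network is a small clique with many pendant agents attached to each member. The early successes of the pendant agents keep the clique active. This gives an unlucky clique enough time to discourage all of them, after which it discourages itself.

This network has asymptotically as few edges as the cycle. Yet by Theorem 1 it is exponentially *more* likely to fail than the complete network. There is no conflict with Theorem 2, where $N$ is fixed and the signal strength tends to zero.

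## 6. Closing remarks

We have shown that the advantage of the cycle over the complete network holds at every signal strength once the group is large. For weak signals, every incomplete network has such an advantage. The degree governs reliability in regular networks, while the number of edges does not govern it in general.

Several questions remain. Theorem 4 leaves a logarithmic gap. We have compared the cycle with the wheel only for weak signals. Our results also assume one known arm and two hypotheses about the other, and it would be interesting to treat several unknown arms.

## Appendix A. Change of measure lemmas

### A.1 Definitions and standard facts

On the failure event, $T_j$ and $S_j$ denote the number and the sum of all pulls of agent $j$. We put $T=\sum_jT_j$ and $S=\sum_jS_j$. For a pull of the good arm,

$$
m(\lambda)=Ee^{-\lambda Z}=\Big(\frac{\cosh((\lambda-1/2)\delta)}{\cosh(\delta/2)}\Big)^n.
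$$

Thus $m\le1$ on $[0,1]$, $m(0)=m(1)=1$, and the minimum of $m$ is $m(1/2)=\rho$.

For $\lambda\in[0,1]^N$, let $P_\lambda$ be the law of the process when the pulls of agent $j$ have density $e^{-\lambda_jZ}/m(\lambda_j)$ with respect to the good arm. Under $P_{1/2}$ all trials are fair, and under $P_1$ the arm is bad. Under every $P_\lambda$, a pull has variance at most $\eta$ and mean at most $\eta/2$ in absolute value. Decomposing according to the time of failure gives

$$
F(G\mid x)=E_\lambda\Big[e^{\sum_j\lambda_jS_j}\prod_jm(\lambda_j)^{T_j};\ \text{fail}\Big]. \tag{2}
$$

Let $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1+x$ for $x>0$. For $0<|\theta|<1$ and $x\ge0$,

$$
Ee^{\theta L_i}=\frac{\pi\theta}{\sin\pi\theta},\qquad E[e^{-L_i/2}\mid L_i>0]=\frac\pi2-1,\qquad E\psi(L_i-x)\le(x+2)e^{-x}. \tag{3}
$$

The first two are direct integrations. The third follows from $E\psi(L_i-x)=\int\psi'(u)f(u+x)\,du$ and $f(u)\le\min(1,e^{-u})$.

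We use the following standard inequalities (Boucheron et al., 2013). If $Y$ is binomial with mean $\mu$, $\mu'\ge\mu$ and $0<\gamma\le1$, then

$$
P(Y\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/2},\qquad P(Y\ge(1+\gamma)\mu')\le e^{-\gamma^2\mu'/3}. \tag{4}
$$

Consider a sequence of pulls whose occurrence and success probabilities are determined by the past, and subtract from each its conditional mean. The maximal Azuma–Hoeffding inequality gives

$$
P(\text{one of the first }k\text{ partial sums has absolute value}\ge u)\le2e^{-u^2/(2k\eta)}. \tag{5}
$$

We also use Cramér's theorem in the following form (Dembo and Zeitouni, 1998). Let $Y_i$ be bounded and i.i.d., with $EY_1>0$ and $P(Y_1<0)>0$. Then for every fixed $R$,

$$
P(Y_1+\dots+Y_N\le-R)^{1/N}\to\min_{\lambda\ge0}Ee^{-\lambda Y_1}.
$$

### A.2 Upper bounds on failure

**Lemma 6.** *Let $y\in[0,\infty)^N$, and suppose that all loads $\lambda_j=\sum_{i\in\Gamma_j}y_i$ are at most $1$. Then*

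$$
F(G\mid x)\le e^{-\langle y,x\rangle}E_\lambda\Big[\prod_jm(\lambda_j)^{T_j};\ \mathrm{fail}\Big]\le e^{-\langle y,x\rangle}\prod_{j:x_j>0}m(\lambda_j).
$$

**Proof.** Since $G$ is undirected, (1) gives $\sum_j\lambda_jS_j=\sum_iy_i(X_i-x_i)$. At failure this is at most $-\langle y,x\rangle$, so (2) gives the first inequality. The second holds because $m\le1$ and every optimist pulls in the first round. ∎

Taking $y_i=1/2$ for a single agent $i$, with all other weights zero, and averaging over the priors gives

$$
F(G)\le\frac\pi2\Big(\frac{1+\rho}2\Big)^{|\Gamma_i|-1}. \tag{6}
$$

### A.3 Lower bounds on failure

The next lemma bounds the cost of completing a failure from any state of any network.

**Lemma 7.** *If $\eta\le1$, then $F(G\mid x)\ge\exp(-7\sum_i\psi(x_i))$.*

**Proof.** Work under $P_1$, where $E_1e^Z=1$. Since $\psi(x)$ is a concave function of $e^x$, Jensen's inequality gives $E_1\psi(x+Z)\le\psi(x)$ for every $x$.

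For $x>0$, the tangent line gives $\psi(x+z)\le\psi(x)+e^z-1$, and the slack equals $e^z-1-z$ when $z>0$. Hence $E_1\psi(x+Z)\le\psi(x)-g$ for $x>0$, where

$$
g=E_1[e^Z-1-Z;\ Z>0]=\rho\,E_{1/2}\big[e^{-Z/2}(e^Z-1-Z);\ Z>0\big].
$$

For $z>0$,

$$
e^{-z/2}(e^z-1-z)=2\sinh(z/2)-ze^{-z/2}\ge z(1-e^{-z/2})+\frac{z^3}{24}\ge\frac{z^2}6.
$$

The last step is immediate for $z\ge4$, and for $z\le4$ it follows from $1-e^{-z/2}\ge z/2-z^2/8$. Under $P_{1/2}$, the pull $Z$ is symmetric with variance $\eta$. Therefore $g\ge\rho\eta/12$.

The pulls in a round are conditionally independent. For each agent, average first over its neighbors' pulls and then, if it is active, over its own. This shows that a round lowers the expectation of $\sum_i\psi(X_i)$ by at least $g$ times the number of active agents. The expected total number of pulls is therefore at most $\sum_i\psi(x_i)/g$, and failure is almost sure under $P_1$.

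By Wald's identity, $E_1S\ge-(\eta/2)E_1T\ge-(6/\rho)\sum_i\psi(x_i)$. By (2) and Jensen's inequality, $F(G\mid x)=E_1e^S\ge e^{E_1S}$. Finally, $6/\rho\le6e^{\eta/8}<7$. ∎

A pull is *steered at speed* $v\in[0,1/\delta]$ if its trials have success probability $(1-v\delta)/2$. Its mean is then $-\eta v$, and we define its *cost* as

$$
\frac\eta2\Big(v+\frac12\Big)^2(1+v^2\delta^2).
$$

The following is the usual relative entropy argument for bandit lower bounds (Kaufmann et al., 2016).

**Lemma 8.** *Fix the priors. Let $Q$ be a law under which some pulls are steered, with the choice of pulls and speeds determined by the past, and all other pulls come from the good arm. Suppose that the total cost of the first $t$ rounds is always at most $K$. Then every event $\mathcal E$ of these rounds with $Q(\mathcal E)>0$ satisfies*

$$
P(\mathcal E)\ge\exp\Big(-\frac{K+\log2}{Q(\mathcal E)}\Big).
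$$

**Proof.** Let $\mathrm{kl}$ denote the binary relative entropy, and put $u=v\delta$ and $q=(1-u)/2$. Then

$$
\mathrm{kl}(q,p)=\mathrm{kl}(q,\tfrac12)+\frac{u\delta}2+\log\cosh\frac\delta2\le\frac{u^2(1+u^2)}2+\frac{u\delta}2+\frac{\delta^2}8,
$$

where we used $\mathrm{kl}(q,\frac12)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$. So the relative entropy $n\,\mathrm{kl}(q,p)$ of a steered pull is at most its cost. The chain rule and data processing give

$$
K\ge\mathrm{kl}(Q(\mathcal E),P(\mathcal E))\ge Q(\mathcal E)\log\frac1{P(\mathcal E)}-\log2.\qquad∎
$$

## Appendix B. Proofs for the cycle, the wheel and the complete network

### B.1 Proof of Theorem 1

**Complete network.** The upper bound is (6). For the lower bound, fix $R>0$ and let $Y_i=Z_i\mathbf 1\{L_i>0\}$ be the first-round evidence of agent $i$. The network fails if $L_i\le R$ for all $i$ and $\sum_iY_i\le-R$. Applying Cramér's theorem conditionally on the first of these events gives

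$$
\liminf_{N\to\infty}F(K_N)^{1/N}\ge\min_{\lambda\ge0}E[e^{-\lambda Y_1};\ L_1\le R]=\frac12+\Big(\frac12-f(R)\Big)\rho.
$$

Now let $R\to\infty$.

**Cycle.** Condition on the set $O$ of optimists. If $O$ is not the whole cycle, it induces a union of paths. In a path with vertices $1,\dots,k$, select the positions congruent to $1$ modulo $3$ if $k\equiv1\pmod3$, and those congruent to $2$ otherwise. Then $\Gamma_j$ contains exactly one selected agent for each $j\in O$, and at least $|O|/3$ agents are selected.

Give the selected agents weight $1/2$. Every optimist has load $1/2$. Every other agent is unselected and has two neighbors, so its load is at most $1$. Lemma 6 and (3) give

$$
E[F(C_N\mid L)\mid O]\le(\pi/2-1)^{|O|/3}\rho^{|O|}=(\kappa\rho)^{|O|}.
$$

If $O$ is the whole cycle, take $y\equiv1/6$. The same bound follows, since $E[e^{-L_i/6}\mid L_i>0]\le\kappa$ by Jensen's inequality. Averaging over $O$ proves the claim.

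**Wheel.** Call the hub agent $0$ and give it weight $1/2$, with all other weights zero. All loads equal $1/2$, so Lemma 6 gives

$$
F(W_N)\le E_{1/2}\big[e^{-L_0/2}\rho^T;\ \text{fail}\big], \tag{7}
$$

where the expectation includes the priors. The log-odds of a rim agent change by at most $4b$ per round. Hence $T_i\ge\mathbf 1\{L_i>0\}+\mathbf 1\{L_i>4b\}$ for every rim agent. Substituting this in (7) and using the independence of the priors gives the stated bound. ∎

### B.2 Proof of Theorem 2

**Part 1.** Let $L_{\max}=\max_iL_i$. Give weight $1$ to an agent attaining the maximum. Lemma 6 yields

$$
F(G\mid L)\le\min(1,e^{-L_{\max}}). \tag{8}
$$

The expectation of the right side is $2^{-N}+N\int_{1/2}^1(1-u)u^{N-2}\,du=\varphi_N$.

The complete network fails when the total evidence first falls to $-L_{\max}$ or below, which happens almost surely under $P_1$. If $L_{\max}>0$, then $S\ge-L_{\max}-Nb$ at that time. By (2), $F(K_N)\ge e^{-Nb}\varphi_N$, and $b\to0$ as $\epsilon\to0$.

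**Part 2.** Let $i$ and $j$ be nonadjacent. Put $s=1/(8N)$, and choose $\gamma>0$ with $(1+e^{-s/8})/2<e^{-2\gamma}$. Consider priors for which $L_i,L_j\in[1,1+\gamma]$ and all other log-odds are at most $1$. This event has a positive probability that does not depend on $\epsilon$.

Take $y_i=y_j=1/2$ and all other weights zero. All loads are at most $1$, and $\lambda_i=1/2$. Therefore $F(G\mid L)\le e^{-1}E_\lambda[\rho^{T_i};\ \text{fail}]$.

Under $P_\lambda$, during the first $\lfloor s/\eta\rfloor$ rounds, the drift of $X_i$ is at most $Ns/2=1/16$ in absolute value. Its martingale part has variance at most $Ns=1/8$. By Kolmogorov's inequality, the martingale part stays within $\pm1/2$ with probability at least $1/2$. In that case $X_i$ stays positive, so $T_i\ge s/\eta$. For all small $\epsilon$ it follows that

$$
F(G\mid L)\le e^{-1}\,\frac{1+\rho^{s/\eta}}2\le e^{-1-2\gamma}\le e^{-\gamma}e^{-L_{\max}}.
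$$

Using (8) for all other priors proves the strict inequality.

**Part 3, upper bound on failure.** The substitution $u=\sqrt{1+e^x}$ gives

$$
\frac12\int_0^\infty\sqrt{f(x)}\,dx=\log(1+\sqrt2). \tag{9}
$$

We start from (7). Generate the pulls of each agent in advance, as an i.i.d. stack that is read in order. Fix $\gamma\in(0,1)$ and an integer $R\ge1$, and assume $b<\gamma$. Choose $s>0$ with $6e^{-\gamma^2/(18s)}\le\gamma/2$, and let $t_0=\lfloor s/\eta\rfloor$.

Call a rim agent *quiet* if, for each of the three rim stacks in its neighborhood, the first $t_0$ partial sums lie within $\pm\gamma/3$. By (5), this has probability at least $1-\gamma/2$. Define

$$
a_r=(1-\gamma)Nf((r+1)\gamma),\qquad r=1,\dots,R.
$$

Let $\mathcal E$ be the event that, for each $r$, at least $a_r$ quiet agents have $L_i>(r+1)\gamma$. Changing the prior and stack of one rim agent changes each count by at most $3$. By McDiarmid's inequality, $P_{1/2}(\mathcal E^c)\le Re^{-cN}$ for large $N$, where $c>0$ depends only on $\gamma$ and $R$. The event $\mathcal E$ is independent of the hub's prior and stack.

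On $\mathcal E$, whenever $t\le t_0$ and $S_0(t)>-r\gamma$, at least $a_r$ agents are active in round $t+1$. Let $\sigma_0=0$, and let $\sigma_r$ be the first index at which the partial sums of the hub's stack are at most $-r\gamma$. There are two cases.

- If $S_0(t)>-R\gamma$ for all $t\le t_0$, then $T\ge a_Rs/\eta$.
- Otherwise the hub makes $\sigma_R$ pulls within $t_0$ rounds. A hub pull with index in $(\sigma_{r-1},\sigma_r]$ occurs in a round with at least $a_r$ active agents. Hence $T\ge\sum_ra_r(\sigma_r-\sigma_{r-1})$.

The function $u^{-2}\log\cosh u$ is decreasing on $(0,\infty)$. So for $a\ge1$,

$$
E_{1/2}e^{-\sqrt aZ/2}=\cosh(\sqrt a\,\delta/2)^n\le\rho^{-a}.
$$

Consequently $\rho^{ak}\exp(-\frac{\sqrt a}2(Z_1+\dots+Z_k))$ is a supermartingale in $k$. Between $\sigma_{r-1}$ and $\sigma_r$, the hub's partial sums fall by at least $\gamma-b$. Optional stopping gives

$$
E_{1/2}\big[\rho^{a_r(\sigma_r-\sigma_{r-1})}\ \big|\ \text{hub's stack up to }\sigma_{r-1}\big]\le e^{-(\gamma-b)\sqrt{a_r}/2}.
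$$

Combining the cases in (7),

$$
F(W_N)\le\frac\pi2\Big(Re^{-cN}+\rho^{a_Rs/\eta}+\exp\Big(-\frac{\gamma-b}2\sum_{r=1}^R\sqrt{a_r}\Big)\Big).
$$

As $\epsilon\to0$, the middle term tends to $e^{-a_Rs/8}$, which is exponentially small in $N$. Let $N\to\infty$, then $R\to\infty$, and then $\gamma\to0$. The Riemann sum converges to the integral in (9), which proves the upper bound.

**Part 3, lower bound on failure.** Fix $\gamma\in(0,1)$. In what follows $N$ is large and $\epsilon$ is sufficiently small given $N$. Put

$$
x_*=\tfrac23\log N,\qquad v(x)=\tfrac12\sqrt{Nf(x)},\qquad x_0=0,\qquad x_{t+1}=x_t+\eta v(x_t).
$$

Let $t_*$ be the first time with $x_t\ge x_*$. For continuous $h$, the sum $\eta\sum_{t<t_*}h(x_t)$ tends to $\int_0^{x_*}h/v$ as $\epsilon\to0$. In particular, $\eta t_*=O(N^{-1/6})$.

Let $A$ be the number of pairs $(i,t)$ with $i$ on the rim, $t<t_*$ and $L_i>x_t-\gamma$. Since $f(x-\gamma)\le e^\gamma f(x)$, we have $EA\le4e^\gamma\sum_{t<t_*}v(x_t)^2$. By Markov's inequality and (3), with probability at least $\gamma/3$ the rim priors satisfy

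$$
A\le4(1+\gamma)e^\gamma\sum_{t<t_*}v(x_t)^2,\qquad\sum_{i\ne0}\psi(L_i-x_*+1)\le N^{2/5}.
$$

Independently, $L_0\in[N^{1/3},2N^{1/3}]$ with probability $e^{-O(N^{1/3})}$. Fix priors with all these properties.

In round $t+1\le t_*$, steer the hub at speed $v(x_t)$ and every active rim agent at speed $0$. Stop steering at the first violation of

$$
0<X_0(t)\le3N^{1/3},\qquad X_i(t)\le L_i-x_t+\gamma\quad\text{for all }i\ne0. \tag{10}
$$

Until then the hub is active and the rim makes at most $A$ pulls, each of cost $\eta/8$. The total cost is at most

$$
\int_0^{x_*}\frac{(v+1/2)^2}{2v}\,dx+\frac{(1+\gamma)e^\gamma}2\int_0^{x_*}v\,dx+1\le(1+O(\gamma))\sqrt N\log(1+\sqrt2)+O(\log N).
$$

Up to and including the first violation, each $X_i(t)-L_i+x_t$ is a sum of centered pulls. For a rim agent it has at most $4t_*$ terms. For the hub it has at most $A+t_*$ terms, and $\eta(A+t_*)=O(\sqrt N)$. A violation requires a deviation of at least $\gamma$ at a rim agent or at least $N^{1/3}/2$ at the hub. By (5), its probability under the steered law is at most $2Ne^{-\Omega(\gamma^2N^{1/6})}=o(1)$.

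By Lemma 8, under the true law (10) holds at time $t_*$ with probability at least $(1+\sqrt2)^{-(1+O(\gamma)+o(1))\sqrt N}$. In that event $\sum_i\psi(X_i(t_*))=O(N^{2/5})$. By the Markov property and Lemma 7, failure then follows with probability $e^{-O(N^{2/5})}$. Multiplying by the probability of the priors and letting $\gamma\to0$ completes the proof. ∎

## Appendix C. Connectivity proofs

### C.1 Proof of Theorem 3

Fix $\gamma\in(0,1/4]$, and let $H=\{i:L_i>(1-\gamma)\log D\}$. Each agent belongs to $H$ independently with probability $q=1/(1+D^{1-\gamma})$, and $qD\ge D^\gamma/2$. Put $k=\max(1,\lfloor\gamma N/D\rfloor)$, so that $k\ge\gamma N/(2D)$.

Let $\mathcal E$ be the event that $|H|\ge(1-\gamma)qN$ and that every union of $k$ neighborhoods contains at most $(1+\gamma)qkD$ members of $H$. By (4),

$$
P(\mathcal E^c)\le e^{-\gamma^2qN/2}+\Big(\frac{2eD}\gamma\,e^{-\gamma^2qD/3}\Big)^k\le D^{-N/D},
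$$

provided that $D\ge D_0(\gamma)$.

Assume $\mathcal E$. Let $\nu\ge1$ be the largest total weight of a vector $y\ge0$ that is supported on $H$ and has all loads at most $1$. By linear programming duality, there is $z\ge0$ with $\sum_jz_j=\nu$ and $\sum_{j\in\Gamma_i}z_j\ge1$ for all $i\in H$.

For any $U\subseteq H$ we then have $\sum_jz_j|\Gamma_j\cap U|\ge|U|$, so some neighborhood contains at least $|U|/\nu$ members of $U$. Choosing $k$ neighborhoods greedily, as in Lovász (1975), covers at least a fraction $1-(1-1/\nu)^k$ of $H$. With $\beta=(1+\gamma)/(1-\gamma)$, the definition of $\mathcal E$ gives

$$
1-(1-1/\nu)^k\le\beta kD/N.
$$

If $k=1$, then $\nu\ge N/(\beta D)$. If $k\ge2$, the right side is a number $u\le\beta\gamma<1$, and $k/\nu\le-\log(1-u)\le u/(1-u)$. In both cases $\nu\ge(1-\beta\gamma)N/(\beta D)$.

Lemma 6 gives $F(G\mid L)\le D^{-(1-\gamma)\nu}$ on $\mathcal E$. Therefore

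$$
F(G)\le2D^{-\frac{(1-\gamma)(1-\beta\gamma)}\beta\cdot\frac ND}\qquad\text{for }D\ge D_0(\gamma).
$$

Since $N/D\ge1$ and $\gamma$ is arbitrary, the asymptotic claim follows.

It remains to prove the first claim when $D$ is below an absolute constant $D_1$. The weights $y_i=\mathbf 1\{L_i>0\}/D_1$ give $F(G)\le(Ee^{-\max(L_1,0)/D_1})^N=e^{-\Omega(N)}$, which suffices. ∎

### C.2 Proof of Theorem 4

**Left inequality.** Take $y\equiv1/(2D)$, so that all loads equal $1/2$. By Lemma 6 and (3),

$$
F(G)^{1/N}\le Ee^{-L_1/(2D)}-(1-\rho)E[e^{-L_1/2};\ L_1>0]\le1+D^{-2}-c'\eta
$$

for an absolute constant $c'>0$. Here we used $1-\rho=\Omega(\eta)$ for $\eta\le1$. Thus $\log(1/F)\ge N(c'\eta-D^{-2})$. Theorem 3 gives $\log(1/F)\ge cN(\log D)/D$, and $(\log D)/D\ge D^{-2}$. A weighted average of the two bounds proves the claim.

**Right inequality.** Write $\ell=\log N$ and $a=10^4$, and let $C_1$ be a sufficiently large absolute constant. Since $F(G)\ge2^{-N}$, we may assume that

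$$
D\ge C_1\ell^3,\qquad\eta\le1/C_1.
$$

In particular, $N$ is large. Put $x_*=\log(D/(a\ell))$, so that $1\le x_*\le\ell$. With probability at least $1/2$, the priors have the following three properties.

- **(P1)** For all $i$ and all $x\in[-1,x_*+1]$, the number of $j\in\Gamma_i$ with $L_j>x$ differs from $Df(x)$ by at most $5\sqrt{Df(x)\ell}$.
- **(P2)** $\max_iL_i\le2\ell$.
- **(P3)** $\sum_i\psi(L_i-x_*+1)\le4N(x_*+1)e^{1-x_*}=O(N\ell^2/D)$.

For (P1), note that $Df(x)\ge a\ell/(2e)$ on this range. Apply (4), with deviation $4\sqrt{Df(x)\ell}$, at each $x$ for which $Df(x)$ is an integer of size at least $16\ell$. There are at most $N^2$ pairs $(i,x)$, and each fails with probability at most $2N^{-5}$. Monotonicity extends the bound to the remaining $x$. Property (P2) fails with probability at most $1/N$. Property (P3) fails with probability at most $1/4$, by (3) and Markov's inequality.

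Fix such priors. We distinguish two cases.

*Case 1: $\eta D\ge1/(a\ell)$.* Steer every pull of the first round at speed $v=9(1+\ell/(\eta D))$. This is allowed, because

$$
v^2\delta^2\le v^2\eta\le162\big(\eta+a\ell^3/D\big)\le1.
$$

By (P1), each neighborhood contains at least $D/3$ optimists, so its total evidence has mean at most $-3(\eta D+\ell)$. By (5), with probability at least $1-2/N$, all these totals are within $2\sqrt{\eta D\ell}\le\eta D+\ell$ of their means. Then (P2) gives $X_i(1)<0$ for all $i$. The total cost is $O(N\eta v^2)=O(N(\eta+\ell^3/D))$, and Lemma 8 proves the claim.

*Case 2: $\eta D<1/(a\ell)$.* Let $V=a\ell^2$ and $x_0=0$, and define

$$
h_t=Df(x_t+1),\qquad x_{t+1}=\min(x_*,\ x_t+\eta Vh_t),\qquad v_t=\frac{x_{t+1}-x_t}{\eta h_t}\le V.
$$

Let $t_*$ be the first time with $x_t=x_*$. These speeds are allowed, since $V^2\delta^2\le a\ell^3/D\le1$. Every step except the last has speed $V$, so

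$$
\sum_{t<t_*}\eta h_t\le\frac{x_*}V+\eta D\le\frac2{a\ell}. \tag{11}
$$

Call $j$ a *leader* in round $t+1$ if $L_j>x_t+1$. Steer the leaders at speed $v_t$ and leave all other pulls unchanged. Stop steering at the first violation of

$$
|X_i(t)-L_i+x_t|\le1\quad\text{for all }i. \tag{12}
$$

While (12) holds, all leaders are active, and every active agent has $L_j>x_t-1$. By (P1), the number of leaders in a neighborhood is within $5\sqrt{h_t\ell}$ of $h_t$. The number of active agents in a neighborhood is at most $2Df(x_t-1)\le15h_t$.

Up to and including the first violation, $X_i(t)-L_i+x_t$ is the sum of three terms.

1. The first arises because the number of leaders in $\Gamma_i$ differs from $h_t$. Its absolute value is at most
$$
\sum_{t<t_*}(x_{t+1}-x_t)\,5\sqrt{\ell/h_t}\le5\int_0^{x_*}\sqrt{\frac{2e^{x+1}\ell}D}\,dx\le\frac{24}{\sqrt a}<\frac14.
$$
2. The second is the sum of the means of the unsteered pulls. By (11), it lies between $0$ and $15/(a\ell)<1/4$.
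3. The third is a sum of centered pulls, with at most $30/(a\ell\eta)$ terms by (11). By (5), it reaches $1/2$ in absolute value with probability at most $2e^{-a\ell/240}$.

A union bound over $i$ shows that, under the steered law, (12) holds through time $t_*$ with probability at least $1/2$.

Each agent belongs to exactly $D$ neighborhoods, so there are at most $2Nh_t/D$ leaders in round $t+1$. By (11), the total cost is at most

$$
\sum_{t<t_*}\frac{2Nh_t}D\,\eta\Big(V+\frac12\Big)^2=O\Big(\frac{N\ell^3}D\Big).
$$

By Lemma 8, under the true law (12) holds at time $t_*$ with probability $e^{-O(N\ell^3/D)}$. In that event, (P3) and Lemma 7 show that failure follows with probability $e^{-O(N\ell^2/D)}$. ∎

### C.3 Proof of Theorem 5

Constants in this proof may depend on $n$ and $\epsilon$. Let $I=-\log((1+\rho)/2)>0$.

**Part 1.** Put $D=\lceil\sqrt{N\log N}\rceil$. If some neighborhood has more than $D$ members, apply (6). Otherwise apply Theorem 3, noting that $N(\log D)/D=\Omega(\sqrt{N\log N})$.

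**Part 2.** Let $r=Ee^{(Z-b)/2}<1$ and $t_1=\lceil2\log N/\log(1/r)\rceil$. Put

$$
M=\big\lfloor\alpha\sqrt{N/\log N}\big\rfloor,\qquad\Delta=\lfloor N/M\rfloor-1,
$$

where the constant $\alpha>0$ is small enough that $Mbt_1\le I\Delta$ for all large $N$.

The network consists of a clique of $M$ *core* agents and $N-M$ *leaves*. Each leaf is adjacent to one core agent, and each core agent has $\Delta$ or $\Delta+1$ leaves. The network is connected and has $N-M+\binom M2=N+O(N/\log N)$ edges.

Give each leaf its own i.i.d. stack of pulls. Let the core agents draw from one common i.i.d. stack, in order of round and then of index. This does not change the law of the process.

For a core agent $h$, consider the *reference process* that its leaves would follow if $h$ produced the value $-b$ in every round. In this process the leaves are independent and their log-odds never increase. Let $Y_h(t)$ be the sum of their pulls in the first $t$ rounds. We record three estimates.

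First, the probability that a given leaf has positive log-odds after $t$ rounds is at most

$$
P\Big(L_i+\sum_{s\le t}(Z_s-b)>0\Big)\le\frac\pi2r^t.
$$

So with probability $1-o(1)$, all leaves of $h$ are inactive after $t_1$ rounds.

Second, by the same bound each leaf makes $O(1)$ pulls in expectation. By Markov's inequality, there is a constant $B\ge I$ such that $\sup_tY_h(t)\le B\Delta$ with probability at least $3/4$.

Third, $e^{-Y_h(t)/2}$ is a supermartingale, and $Ee^{-Y_h(1)/2}\le e^{-I\Delta}$. The maximal inequality for nonnegative supermartingales gives $P(\inf_{t\ge1}Y_h(t)\le I\Delta)\le e^{-I\Delta/2}$.

Independently of the leaves, $L_h\in(0,1]$ with probability $1/2-f(1)>1/5$. So for large $N$, with probability at least $1/10$, the following all hold:

- $L_h\in(0,1]$;
- all leaves of $h$ are inactive after $t_1$ rounds of the reference process;
- $I\Delta<Y_h(t)\le B\Delta$ for all $t\ge1$.

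Call this event $\mathcal E_h$. These events are independent of each other and of the common stack. Let $K=\lceil(1+B\Delta)/b\rceil+M$, and note that $K\ge Mt_1$. Suppose that every $\mathcal E_h$ holds and that the first $K$ entries of the common stack equal $-b$. We show that the network fails.

All core agents are active in the first round. If they have all been active in the first $t\le t_1$ rounds, then the leaves have followed the reference process, and

$$
X_h(t)=L_h+Y_h(t)-Mbt>I\Delta-Mbt_1\ge0.
$$

By induction the core is active throughout the first $t_1$ rounds, after which all leaves are inactive.

The leaves remain inactive as long as all core pulls equal $-b$. After $k$ such pulls in total, every core agent has log-odds at most $1+B\Delta-kb$. A round with an active core agent therefore starts with $k<(1+B\Delta)/b$, so its pulls are among the first $K$ entries of the stack. Each such round increases $k$, and hence the process stops. It follows that

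$$
F(G)\ge10^{-M}(1-p)^{nK}=e^{-O(M+\Delta)}=e^{-O(\sqrt{N\log N})}.\qquad∎
$$
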